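\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SW}{{\rm SOL}^{W}(K,f)}
\newcommand{\pf}{\noindent{\it Proof}\,\, }
\newcommand{\cvd}{\hfill$\Box$\medskip}

\title{\bf\large Sharp Conditions at Infinity for the Existence of Weak Pareto Efficient Solutions on a Closed Constraint Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Liu, Li and Mastroeni characterized the existence of weak Pareto efficient solutions of a locally Lipschitz problem on a closed set. Their criterion requires one of three sets of values at infinity to consist of critical values. We determine, within two large classes, exactly which first-order conditions can replace these three. A convex condition, which may depend on the point, the objective values and the multipliers, can be used if and only if an associated differential inequality has no solution escaping to infinity at bounded cost. For conditions that do not involve the objective values, we remove convexity and obtain a characterization by coercive potentials. It follows that the three sets can be replaced by an explicit subset of their intersection, and we find the exact range of admissible decay rates. We also give an existence criterion that needs no reference point, together with a formula for the whole solution set.

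{\bf Key words.} Weak Pareto efficient solutions, Palais--Smale conditions, tangency varieties, escape paths, coercive potentials.

{\bf AMS subject classifications.} 90C29, 90C30, 49J52

\section{Introduction}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\B$ for the closed unit ball of $\R^n$. The inequalities $y\le y'$ and $y<y'$ between vectors are required to hold in every component. Let $K\subseteq\R^n$ be nonempty and closed, and let $f=(f_1,\dots,f_s):\R^n\to\R^s$ be locally Lipschitz. The subject of this paper is the problem
$$\text{VOP}(K,f):\quad \mbox{Min}_{x\in K}f(x).$$
The letter $I$ always denotes a nonempty subset of $S:=\{1,\dots,s\}$. We put $y_I:=(y_i)_{i\in I}$ and $f_I:=(f_i)_{i\in I}$, and $\one_I\in\R^s$ is the indicator vector of $I$.

A point $\bar x\in K$ is a weak Pareto efficient solution if no $x\in K$ satisfies $f(x)<f(\bar x)$. These points form the set $\SW$. The point $\bar x$ is a Pareto efficient solution if no $x\in K$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$.

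When $K$ is unbounded, solutions can be lost at infinity. For polynomial problems, Kim, Pham and Tuyen \cite{KPT} controlled this loss by the Palais--Smale, weak Palais--Smale and M-tameness conditions. Kim, Mordukhovich, Pham and Tuyen \cite{KMPT} used the three corresponding sets of values at infinity to characterize the existence of Pareto efficient solutions of VOP$(K,f)$. Liu, Li and Mastroeni \cite[Theorem 5.1]{LLM} did the same for weak Pareto efficient solutions; their result is recalled as Theorem \ref{old} below. More recently, Nghi, Kien and Tuyen \cite{NKT} derived coercivity, existence and stability from a condition at infinity, and Jiao, Lee and Pham \cite{JLP} characterized solvability for polynomial objectives that are convenient and nondegenerate at infinity. For scalar semi-algebraic problems, Lee, Lee and Pham \cite{LLP} described solvability and the optimal value through the tangency variety.

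How far conditions of this kind can be weakened has been studied for one objective, with the gradient measured by a norm. Zhong \cite{Zhong} introduced Palais--Smale conditions with general weights, and Suzuki \cite{Suzuki} showed that they are in a sense the weakest possible. Mari and Pessoa \cite{MP} proved a duality between maximum principles at infinity and the existence of exhaustion functions, which covers the eikonal inequality. Ara\'ujo, Mari and Pessoa \cite{AMP} characterized forward complete Finsler manifolds in this way. These results do not cover tangency conditions, which restrict the gradient to a set with empty interior, or conditions that couple it with several objective values and multipliers.

We treat all such conditions together under the name of \emph{tests}, and prove the following.
\begin{itemize}
\item We characterize the tests for which the criterion of \cite{LLM} remains true (Theorem \ref{class}). For convex tests the answer is the absence of escape paths. For tests that do not involve the objective values, convex or not, it is the existence of coercive potentials; here a comparability assumption is used when $I\ne S$.
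\item We strengthen the criterion itself (Theorem \ref{exist}). The three sets of \cite{LLM} are replaced by a subset of their intersection, and its elements need only be dominated by critical values. The admissible decay rates are determined exactly (Corollary \ref{rates}).
\item We give a criterion without a reference point and a formula for $\SW$. This criterion settles problems for which the inclusions of \cite{LLM} fail at every reference point that is not already a solution (Example \ref{ex2}).
\end{itemize}

Section 2 collects notation and known facts. Section 3 introduces tests and their values at infinity. Section 4 studies escape paths and potentials. The main theorems and examples are in Section 5, and Section 6 concludes.

\section{Preliminaries}

\subsection{Normal cones and subdifferentials}

For a lower semicontinuous $\varphi:\R^n\to\R$, the regular subdifferential $\hat\partial\varphi(x)$ is the set of $v$ such that $\varphi(x')\ge\varphi(x)+\langle v,x'-x\rangle+o(\|x'-x\|)$. The limiting subdifferential $\partial\varphi(x)$ consists of the limits of $v_k\in\hat\partial\varphi(x_k)$ with $(x_k,\varphi(x_k))\to(x,\varphi(x))$. The limiting normal cone to $K$ at $x$ is denoted by $N(x;K)$. We use the following standard rules.

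\begin{lemma}\label{calc}{\rm\cite{Mor,RW}}
Let $\varphi,\psi:\R^n\to\R$ and $G:\R^n\to\R^m$ be locally Lipschitz.
\begin{itemize}
\item[\rm(i)] The set $\partial\varphi(x)$ is nonempty and compact. If $x$ is a local minimizer of $\varphi$ on $K$, then $0\in\partial\varphi(x)+N(x;K)$.
\item[\rm(ii)] $\partial(\varphi+\psi)(x)\subseteq\partial\varphi(x)+\partial\psi(x)$ and $\partial\min\{\varphi,\psi\}(x)\subseteq\partial\varphi(x)\cup\partial\psi(x)$.
\item[\rm(iii)] If $H:\R^m\to\R$ is convex, then $\partial(H\circ G)(x)\subseteq\bigcup_{a\in\partial H(G(x))}\partial\langle a,G\rangle(x)$.
\item[\rm(iv)] The mappings $(x,a)\mapsto\partial\langle a,G\rangle(x)$ and $x\mapsto N(x;K)$ have closed graphs.
\end{itemize}
\end{lemma}

\subsection{Sections and values at infinity}

For $x_0\in K$, let $K_{x_0}:=\{x\in K: f(x)\le f(x_0)\}$. We call the triple $(f,K,x_0)$ \emph{$I$-bounded} if $f_I(K_{x_0})$ is bounded. In the terminology of \cite{LLM}, $f$ is then weakly section-bounded from below on $K$ with respect to $I$ and $x_0$. The extended Rabier function is
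$$\nu(x):=\inf\Big\{\|u\|:\ u\in\sum_{i}\alpha_i\partial f_i(x)+N(x;K),\ \alpha\in\R^s_+,\ \sum_i\alpha_i=1\Big\}.$$
A point $\bar x\in\SW$ minimizes $\max_i(f_i-f_i(\bar x))$ on $K$, so Lemma \ref{calc} gives
\begin{equation}\label{fermat}
\nu(\bar x)=0\quad\mbox{for all }\bar x\in\SW.
\end{equation}
The sets of critical values are
$$K_0:=\{f(x):x\in K,\ \nu(x)=0\},\qquad K^I_0(x_0):=\{f_I(x):x\in K_{x_0},\ \nu(x)=0\}.$$
The tangency variety $\Gamma(f,K)$ is the set of $x\in K$ such that $0\in\sum_i\alpha_i\partial f_i(x)+N(x;K)+\mu x$ for some nonzero $(\alpha,\mu)\in\R^s_+\times\R$.

Consider the limits of $f_I(x_k)$ along sequences $x_k\in K_{x_0}$ with $\|x_k\|\to\infty$. Those obtained with $\nu(x_k)\to0$, with $\|x_k\|\nu(x_k)\to0$, and with $x_k\in\Gamma(f,K)$ form the sets $\widetilde K^I_\infty(x_0)$, $K^I_\infty(x_0)$ and $T^I_\infty(x_0)$, respectively.

\begin{theorem}\label{old}{\rm\cite[Theorem 5.1]{LLM}}
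Let $V^I$ stand for any one of $\widetilde K^I_\infty$, $K^I_\infty$ and $T^I_\infty$. Then $\SW\neq\emptyset$ if and only if there are $I$ and $x_0\in K$ such that $(f,K,x_0)$ is $I$-bounded and $V^I(x_0)\subseteq K^I_0(x_0)$.
\end{theorem}

Our proofs do not use this theorem.

\section{Tests and their values at infinity}

Each of the three sets above is defined by a restriction on the residual of the first-order optimality condition. We now allow a general restriction.

\begin{definition}\rm
A \emph{test} is a mapping $\A:\R^n\times\R^s\rightrightarrows\R^n\times\R^s_+$ with closed graph, whose values are cones containing the origin and satisfy
\begin{equation}\label{mono}
(u,\alpha)\in\A(x,y),\ \ \alpha\le\alpha'\quad\Longrightarrow\quad(u,\alpha')\in\A(x,y).
\end{equation}
The test is \emph{convex} if every $\A(x,y)$ is convex and contains no pair $(u,0)$ with $u\neq0$. It is \emph{value-free} if $\A(x,y)=\A(x)$ does not depend on $y$.
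\end{definition}

\begin{definition}\rm
The set $\Gamma_\A$ consists of the points $x\in K$ such that
$$0\in\partial\langle\alpha,f\rangle(x)+N(x;K)+u\quad\mbox{for some nonzero }(u,\alpha)\in\A(x,f(x)).$$
The values at infinity of the test form the set
$$T^I_\A(x_0):=\{y\in\R^{|I|}:\ \exists\, x_k\in\Gamma_\A\cap K_{x_0},\ \|x_k\|\to\infty,\ f_I(x_k)\to y\}.$$
\end{definition}

For instance, each of the conditions
$$\|u\|\le\varepsilon\sum_i\alpha_i,\qquad \|x\|\|u\|\le\varepsilon\sum_i\alpha_i,\qquad x\mbox{ and }u\mbox{ are linearly dependent}$$
defines a value-free test. For $f$ of class $C^1$ and away from the origin, $\Gamma_\A$ is then $\{\nu\le\varepsilon\}$, $\{\|x\|\nu\le\varepsilon\}$ and $\Gamma(f,K)$, respectively.

Another example is the convex test $\A^*_I$ defined by
\begin{equation}\label{star}
\langle u,x\rangle=\|u\|\|x\|,\qquad(1+\|x\|)\log(e+\|x\|)\,\|u\|\le\min_{i\in I}\alpha_i.
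\end{equation}
It imposes tangency and decay at the same point, fixes the sign of the tangency multiplier, and compares the residual with the smallest multiplier indexed by $I$. Normalizing $\sum_i\alpha_i=1$ and using $\partial\langle\alpha,f\rangle\subseteq\sum_i\alpha_i\partial f_i$, we get
\begin{equation}\label{smaller}
T^I_{\A^*_I}(x_0)\subseteq\widetilde K^I_\infty(x_0)\cap K^I_\infty(x_0)\cap T^I_\infty(x_0).
\end{equation}

\begin{definition}\rm
Let $\A$ be a test.
\begin{itemize}
\item[(i)] $\A$ is \emph{$I$-valid} if, for every $I$-bounded triple $(f,K,x_0)$, the inclusion $T^I_\A(x_0)\subseteq K^I_0(x_0)$ implies $\SW\ne\emptyset$.
\item[(ii)] $\A$ is \emph{$I$-unavoidable} if $\Gamma_\A\cap K_{x_0}\ne\emptyset$ for every $I$-bounded triple $(f,K,x_0)$.
\end{itemize}
\end{definition}

Thus the valid tests are those that can be used in Theorem \ref{old}. The next result shows that unavoidable tests are valid, with a weaker hypothesis and a stronger conclusion. Minimal points are understood with respect to $\le$. Every point of a compact set lies above a minimal point: it suffices to minimize the sum of the coordinates over the points below it.

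\begin{proposition}\label{self}
Let $\A$ be $I$-unavoidable, let $(f,K,x_0)$ be $I$-bounded, and put $Y:=f_I(K_{x_0})$.
\begin{itemize}
\item[\rm(i)] Let $\bar y$ be a minimal point of $\overline Y$. If $\bar y=f_I(\bar x)$ with $\bar x\in K_{x_0}$, then $\bar x\in\SW$. If $\bar y\notin Y$, then $\bar y\in T^I_\A(x_0)$.
\item[\rm(ii)] The inclusion $T^I_\A(x_0)\subseteq K^I_0(x_0)+\R^{|I|}_+$ holds if and only if $Y+\R_+^{|I|}$ is closed. In this case, for each $x\in K_{x_0}$ there is $\bar x\in K_{x_0}\cap\SW$ with $f_I(\bar x)\le f_I(x)$. For $I=S$, the point $\bar x$ can be chosen Pareto efficient.
\end{itemize}
In particular, $\A$ is $I$-valid.
\end{proposition}

\pf (i) In the first case, a point $x\in K$ with $f(x)<f(\bar x)$ would lie in $K_{x_0}$ and contradict the minimality of $\bar y$.

Now let $\bar y\notin Y$, and take $\xi_k\in K_{x_0}$ with $f_I(\xi_k)\to\bar y$. Each triple $(f,K,\xi_k)$ is $I$-bounded, so there is $x_k\in\Gamma_\A\cap K_{\xi_k}$. Every cluster point of the bounded sequence $f_I(x_k)$ lies in $\overline Y$ and below $\bar y$. Hence $f_I(x_k)\to\bar y$. A cluster point of $(x_k)$ would give $\bar y\in Y$, so $\|x_k\|\to\infty$.

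(ii) We show that both properties are equivalent to the statement that all minimal points of $\overline Y$ lie in $Y$.

If this statement holds, then these points lie in $K_0^I(x_0)$ by (i) and \eqref{fermat}. Therefore
$$\overline Y+\R^{|I|}_+=K^I_0(x_0)+\R^{|I|}_+=Y+\R^{|I|}_+.$$
This set is closed and contains $T^I_\A(x_0)$.

Conversely, suppose that a minimal point $\bar y$ is not in $Y$. By (i), either property gives $\bar y\in Y+\R^{|I|}_+$. Minimality then yields $\bar y\in Y$, a contradiction.

For the remaining assertions, choose $\bar x\in K_{x_0}$ such that $f_I(\bar x)$ is a minimal point of $\overline Y$ below $f_I(x)$. When $I=S$, minimality says that $\bar x$ is Pareto efficient. \cvd

\section{Escape paths and coercive potentials}

We now give conditions on the test alone that decide whether it is unavoidable.

\subsection{Convex tests}

Let $\A$ be a convex test. For $z=(x,y)\in\R^n\times\R^s$, define the convex cone
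$$P(z):=\{(v,w):\ \langle u,v\rangle+\langle\alpha,w\rangle<0\ \mbox{ for all nonzero }(u,\alpha)\in\A(z)\}.$$
The graph of $P$ is open, because the graph of $\A$ is closed and the unit sphere is compact. By \eqref{mono}, every $(v,w)\in P(z)$ has $w<0$. Also $(0,w)\in P(z)$ whenever $w<0$, since the nonzero elements of $\A(z)$ have $\alpha\neq0$.

We call the segment from $z$ to $z'$ \emph{descending} if $z'-z\in P(\zeta)$ for every point $\zeta$ of the segment. This is an open condition on $(z,z')$.

\begin{definition}\rm
An \emph{$I$-escape path} is a continuous, piecewise $C^1$ curve $z=(x,y):[0,\infty)\to\R^n\times\R^s$ such that
$$\dot z(t)\in P(z(t))\ \mbox{ for all }t,\qquad\|x(t)\|\to\infty\ \mbox{ as }t\to\infty,\qquad y_I\mbox{ is bounded}.$$
Bounded intervals contain finitely many corners, and at a corner both one-sided derivatives must lie in $P(z(t))$.
\end{definition}

These curves are modelled on the timelike curves of a cone field; see \cite{BS}. The selection in Step 2 below is the one used in the ordering principle of Brezis and Browder \cite{BB}.

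\begin{proposition}\label{pathsuff}
A convex test without $I$-escape paths is $I$-unavoidable.
\end{proposition}

\pf Suppose that $(f,K,x_0)$ is $I$-bounded and $\Gamma_\A\cap K_{x_0}=\emptyset$. For $x\in K_{x_0}$, let $Q(x)$ be the set of $x'\in K$ with $\|x'-x\|<1$ such that the segment from $(x,f(x))$ to $(x',f(x'))$ is descending. Such points satisfy $f(x')<f(x)$, so $Q(x)\subseteq K_{x_0}$.

Step 1. We claim that $Q(x)\ne\emptyset$. Put $z:=(x,f(x))$ and
$$M:=\Big\{(u,\alpha)\in\A(z):\sum_i\alpha_i=1\Big\}.$$
This set is nonempty, closed and convex. It is bounded, since otherwise $\A(z)$ would contain some $(u,0)\ne0$. Let $H$ be its support function. Then $\partial H(0)=M$ and $P(z)=\{H<0\}$. Set
$$\Phi(x'):=H(x'-x,f(x')-f(x)).$$
Suppose that $x$ is a local minimizer of $\Phi+\eta\|\cdot-x\|$ on $K$ for every $\eta>0$. Then $0\in\partial\Phi(x)+N(x;K)+\eta\B$ for every $\eta>0$, and so $0\in\partial\Phi(x)+N(x;K)$. Lemma \ref{calc}(iii) gives $x\in\Gamma_\A$, which is excluded.

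Hence there are $\eta>0$ and $\xi_j\to x$ in $K$ with $\Phi(\xi_j)<-\eta\|\xi_j-x\|$. The vectors
$$d_j:=\frac{(\xi_j-x,\ f(\xi_j)-f(x))}{\|\xi_j-x\|}$$
are bounded, so we may assume that $d_j\to d$. Then $H(d)\le-\eta$, that is, $d\in P(z)$. Since the graph of $P$ is open, $\xi_j\in Q(x)$ for large $j$.

Step 2. Fix $i\in I$. Starting from $x_0$, choose $x_{k+1}\in Q(x_k)$ with
$$f_i(x_{k+1})<\inf_{Q(x_k)}f_i+\frac1{k+1}.$$
The numbers $f_i(x_k)$ decrease to a finite limit $m$. Suppose that $(x_k)$ has a cluster point $\bar x$. Then $\bar x\in K_{x_0}$ and $f_i(\bar x)=m$. Take $x'\in Q(\bar x)$, so that $f_i(x')<m$. By openness, $x'\in Q(x_k)$ for infinitely many $k$. For these $k$ we have $m\le f_i(x_{k+1})<f_i(x')+1/(k+1)$, which is impossible.

Thus $\|x_k\|\to\infty$. As $\|x_{k+1}-x_k\|<1$, the polygon with vertices $(x_k,f(x_k))$ is an $I$-escape path, contrary to the assumption. \cvd

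\begin{proposition}\label{pathnec}
If a convex test has an $I$-escape path, then there is an $I$-bounded triple $(f,K,x_0)$ with $\Gamma_\A\cap K_{x_0}=\emptyset$ and $\SW=\emptyset$. One can take $f$ of class $C^\infty$ and $K$ a smoothly embedded half-line.
\end{proposition}

\pf We first modify the path until its $x$-component is a smooth embedding.

Step 1 (a polygonal path). On each compact $C^1$ piece, the pairs $(z(t),\dot z(t))$ form a compact subset of the open graph of $P$. Hence the chords over sufficiently short parameter intervals are descending. Using such chords of length at most $1$, we may assume that the path is a polygon with vertices $(x_k,y_k)$, $k\ge0$. Each bounded set meets only finitely many of the segments $E_k:=[x_k,x_{k+1}]$.

Step 2 (removing loops). Let $p_0$ be the initial point of $E_0$, and let $k_0$ be the largest $k$ with $p_0\in E_k$. Given $p_j\in E_{k_j}$, let $k_{j+1}$ be the largest $k$ such that $E_k$ meets $[p_j,x_{k_j+1}]$. Let $p_{j+1}$ be the point of this intersection nearest to $p_j$.

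Then $k_{j+1}>k_j$, and $p_j$ lies in no $E_k$ with $k>k_j$. In particular $p_{j+1}\ne p_j$. The segment $[p_j,p_{j+1}]$ meets $E_{k_{j+1}}$ only at $p_{j+1}$, and it meets no later $E_k$. Therefore $p_0,p_1,\dots$ are the vertices of a simple polygon tending to infinity.

The segment $[p_j,p_{j+1}]$ is the projection of a descending part $L_j$ of the $k_j$-th edge, running from $(p_j,b_j)$ to $(p_{j+1},a_{j+1})$, say. All components of $y$ decrease strictly along the path. So for $j\ge1$ we have either $b_j=a_j$ or $b_j<a_j$.

In the second case, the segment from $(p_j,a_j)$ to $(p_j,b_j)$ is descending. By openness, so is the segment from $(p_j,a_j)$ to a point of $L_j$ slightly beyond $(p_j,b_j)$. We substitute it for the corresponding initial part of $L_j$. The result is a polygonal $I$-escape path whose $x$-component is injective.

Step 3 (smoothing). Parametrize each edge affinely, and let $(v_\pm,w_\pm)$ be the one-sided velocities at a corner. By injectivity, $v_-$ and $v_+$ are nonzero and do not point in opposite directions. Hence $\langle\ell,v_\pm\rangle>0$ for some $\ell\in\R^n$.

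Near this corner, convolve the path with a nonnegative even mollifier of small support. This leaves the path unchanged outside a small interval. The new velocities are convex combinations of $(v_\pm,w_\pm)$. They lie in the cones $P$ by openness and convexity, and $\langle\ell,\dot x\rangle>0$ along the two adjacent edges.

We choose the supports so small that the modified arcs of $x$ lie in pairwise disjoint balls of radius at most $1$, each of which meets only the two adjacent edges. We obtain a $C^\infty$ $I$-escape path for which $x(\cdot)$ is a proper injective immersion.

Step 4 (the problem). Let $K:=x([0,\infty))$, which is closed. A partition of unity gives a $C^\infty$ mapping $f:\R^n\to\R^s$ with $f(x(t))=y(t)$. Since $\dot y<0$, we have $\SW=\emptyset$.

Take $x(1)$ as the reference point. Its section is $x([1,\infty))$, on which $f_I$ is bounded. For $t\ge1$ we have $N(x(t);K)=\dot x(t)^\perp$. If $x(t)\in\Gamma_\A$, then multiplying the defining inclusion by $\dot x(t)$ gives $\langle\alpha,\dot y(t)\rangle+\langle u,\dot x(t)\rangle=0$ for some nonzero $(u,\alpha)\in\A(z(t))$. This contradicts $\dot z(t)\in P(z(t))$. \cvd

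\begin{remark}\rm
Paths do not suffice for nonconvex tests. Let $n=2$ and $s=1$, and consider the test defined by $u_1u_2=0$ and $\|u\|\le\alpha$. The condition $\dot z\in P(z)$ reads $\dot y<-\max\{|\dot x_1|,|\dot x_2|\}$, so there is no escape path. Nevertheless, for $f(x)=e^{x_1+x_2}$ and $K=\R^2$, both $\Gamma_\A$ and $\SW$ are empty.
\end{remark}

\subsection{Value-free tests}

Let $\A$ be a value-free test, not necessarily convex, and put
$$C_I(x):=\{u\in\R^n:(u,\one_I)\in\A(x)\}.$$
By \eqref{mono}, this set contains $0$ and is stable under multiplication by numbers in $[0,1]$.

For a continuous $\delta:\R^n\to(0,1]$, let $D_\delta$ be the set of pairs $(x,p)$ for which there are $x'\in\R^n$ and $p'\in C_I(x')$ with
\begin{equation}\label{Ddelta}
\|x'-x\|<\delta(x),\qquad\|p'-p\|<\delta(x)(1+\|p\|).
\end{equation}
The set $D_\delta$ is open and contains $\R^n\times\{0\}$. If $(x,p)\in D_\delta$ and $t\in[0,1]$, then $(x,tp)\in D_\delta$.

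\begin{definition}\rm
A \emph{$\delta$-potential} is a locally Lipschitz function $\rho:\R^n\to\R$ such that $\rho(x)\to+\infty$ as $\|x\|\to\infty$, and $(x,p)\in D_\delta$ whenever $p\in\partial\rho(x)$. We call $C_I$ \emph{confining} if a $\delta$-potential exists for every continuous $\delta:\R^n\to(0,1]$.
\end{definition}

In particular, $C_I$ is confining if some coercive locally Lipschitz $\rho$ satisfies $\partial\rho(x)\subseteq C_I(x)$ for all $x$. For the three classical tests of Section 3, one can take $\varepsilon\|x\|$, $\varepsilon\log(1+\|x\|)$ and $\|x\|^2$.

\begin{proposition}\label{potsuff}
If $C_I$ is confining, then $\A$ is $I$-unavoidable.
\end{proposition}

\pf Suppose that $(f,K,x_0)$ is $I$-bounded and $\Gamma_\A\cap K_{x_0}=\emptyset$. Let $Z$ be the set of $(x,p)\in K_{x_0}\times\R^n$ such that
\begin{equation}\label{FJ}
0\in\partial\langle\kappa\one_I+\beta,f\rangle(x)+N(x;K)+\kappa p
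\end{equation}
for some $\kappa\ge0$ and $\beta\in\R^s_+$ with $\kappa+\sum_i\beta_i=1$.

Step 1. We claim that $Z\cap D_\delta=\emptyset$ for some $\delta$. It suffices to find, for each integer $j\ge1$, a constant $\delta_j\in(0,1]$ such that $Z\cap D_{\delta_j}$ contains no pair with $\|x\|\le j$. We can then take any continuous positive $\delta$ with $\delta(x)\le\delta_j$ for $j-1\le\|x\|\le j$.

If there is no such $\delta_j$, take $(x_k,p_k)\in Z\cap D_{1/k}$ with $\|x_k\|\le j$, $k\ge1$. Let $\kappa_k,\beta^k$ be as in \eqref{FJ} and $x_k',p_k'$ as in \eqref{Ddelta}. Put
$$\alpha^k:=\kappa_k\one_I+\beta^k,\qquad u_k:=\kappa_kp_k,\qquad\tau_k:=\|u_k\|+\sum_i\alpha^k_i\ \ge\ \|u_k\|+1.$$
By \eqref{mono}, $(\kappa_kp'_k,\alpha^k)\in\A(x'_k)$. Moreover $\|\kappa_kp_k'-u_k\|\le\tau_k/k$. Along a subsequence, $x_k\to x\in K_{x_0}$ and $(u_k,\alpha^k)/\tau_k\to(u,\alpha)\ne0$. Since the graph of $\A$ is closed, $(u,\alpha)\in\A(x)$. Dividing \eqref{FJ} by $\tau_k$ and using Lemma \ref{calc}(iv), we get $x\in\Gamma_\A$, a contradiction.

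Step 2. Let $\rho$ be a $\delta$-potential for this $\delta$. The function $\sum_{i\in I}f_i+\rho$ is coercive on $K_{x_0}$, so it attains its minimum $m$ there at some $\bar x$. Consider
$$\max\Big\{\sum_{i\in I}f_i+\rho-m,\ f_1-f_1(\bar x),\ \dots,\ f_s-f_s(\bar x)\Big\}.$$
This function vanishes at $\bar x$. It is nonnegative on $K$, because a point where it is negative would lie in $K_{x_0}$ and give a value below $m$. By Lemma \ref{calc}(i)--(iii), $(\bar x,p)\in Z$ for some $p\in\partial\rho(\bar x)$. This pair also lies in $D_\delta$, contrary to Step 1. \cvd

The converse uses Perron's method \cite{Ishii} and the idea of stacking bounded potentials, as in \cite{MP}. An inf-convolution with a variable parameter then makes the resulting function locally Lipschitz.

\begin{proposition}\label{potnec}
If $C_I$ is not confining, then there is a locally Lipschitz function $\varphi:\R^n\to[0,1]$, $\varphi\not\equiv1$, such that
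\begin{equation}\label{avoid}
-v\notin C_I(x)\quad\mbox{whenever }\varphi(x)<1\mbox{ and }v\in\partial\varphi(x).
\end{equation}
\end{proposition}

\pf Fix $\delta$ for which no $\delta$-potential exists, and write $D:=D_\delta$. Let $\mathcal H$ be the family of compactly supported, locally Lipschitz functions $h:\R^n\to[0,1]$ such that $(x,p)\in D$ whenever $p\in\partial(-h)(x)$. It contains $0$, and it is closed under finite maxima by Lemma \ref{calc}(ii).

The function $\psi:=\sup_{h\in\mathcal H}h$ is lower semicontinuous and takes values in $[0,1]$. A finite covering argument gives the following property.
\begin{itemize}
\item[$(*)$] If $q$ is continuous and $q<\psi$ on a compact set, then $q<h$ on that set for some $h\in\mathcal H$.
\end{itemize}

Step 1. We claim that $\psi\not\equiv1$. Otherwise, by $(*)$, we can choose inductively radii $1=R_1<R_2<\cdots$ and functions $h_j\in\mathcal H$ with
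$$h_j>\tfrac12\ \mbox{ on }R_j\B,\qquad{\rm supp}\,h_j\subseteq(R_{j+1}-1)\B.$$
The function $\rho_j:=\max\{\frac12-h_j,0\}$ vanishes on $R_j\B$ and equals $\frac12$ outside $(R_{j+1}-1)\B$. By Lemma \ref{calc}(iii), $\partial\rho_j(x)\subseteq[0,1]\,\partial(-h_j)(x)$. The sum $\sum_j\rho_j$ is locally finite and coercive, and near any point at most one of its terms is nonconstant. Hence it is a $\delta$-potential, a contradiction.

Step 2. We claim that $(\bar x,-v)\notin D$ whenever $\psi(\bar x)<1$ and $v\in\hat\partial\psi(\bar x)$. Otherwise $(\bar x+\eta\B)\times(-v+\eta\B)\subseteq D$ for some $\eta>0$. Choose $t\in(0,\eta)$ so small that $\psi(\bar x)+t\|v\|+\eta t/4\le1$ and
$$\psi(x)\ge\psi(\bar x)+\langle v,x-\bar x\rangle-\eta t/2\quad\mbox{for }\|x-\bar x\|=t.$$
Put
$$q(x):=\psi(\bar x)+\langle v,x-\bar x\rangle-\eta\|x-\bar x\|+\eta t/4.$$
On the sphere $\|x-\bar x\|=t$ we have $q<\psi$, so $q<h$ there for some $h\in\mathcal H$. Let $\tilde h$ equal $\max\{h,q\}$ on $\bar x+t\B$ and $h$ elsewhere. Then $\tilde h=h$ near the sphere and $0\le\tilde h\le1$. Since $\partial(-q)(x)\subseteq-v+\eta\B$, Lemma \ref{calc}(ii) shows that $\tilde h\in\mathcal H$. But $\tilde h(\bar x)>\psi(\bar x)$, a contradiction.

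Step 3. Let $m(t):=\min_{t\B}\delta$ and
$$r(x):=\frac12\int_{\|x\|}^\infty te^{-t}m(t)\,dt.$$
This function is of class $C^1$, with $0<r\le\delta/2$ and $\|\nabla r\|\le\delta/2$. Define
$$\varphi(x):=\min_{\xi\in\R^n}\Big\{\psi(\xi)+\frac{\|x-\xi\|}{r(\xi)}\Big\}.$$
The minimum is attained, $0\le\varphi\le\psi\le1$, and every minimizer satisfies $\|x-\xi\|\le r(\xi)\le\frac12$. Hence $\varphi\not\equiv1$, and $\varphi$ is Lipschitz on each ball $R\B$ with constant $\max_{(R+1)\B}1/r$.

Let $\varphi(x)<1$ and $v\in\hat\partial\varphi(x)$. Take a minimizer $\xi$ and put $b:=(x-\xi)/r(\xi)$, so that $\|b\|\le1$ and $\psi(\xi)<1$. For all $\xi'$,
$$\varphi(\xi'+r(\xi')b)\le\psi(\xi')+\|b\|,$$
with equality at $\xi'=\xi$. It follows that $v':=v+\langle v,b\rangle\nabla r(\xi)$ belongs to $\hat\partial\psi(\xi)$. By Step 2,
\begin{equation}\label{closedrel}
(\xi,-v')\notin D,\qquad\|x-\xi\|\le\tfrac12\delta(\xi),\qquad\|v-v'\|\le\tfrac12\delta(\xi)\|v\|.
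\end{equation}
These conditions are closed, and they keep $(\xi,v')$ bounded when $(x,v)$ is bounded. By passing to the limit, a pair $(\xi,v')$ satisfying \eqref{closedrel} exists also for every $v\in\partial\varphi(x)$ with $\varphi(x)<1$.

The last inequality in \eqref{closedrel} gives $\|v\|\le2\|v'\|$, and then $\|v-v'\|<\delta(\xi)(1+\|v'\|)$. If $-v\in C_I(x)$, then \eqref{Ddelta} yields $(\xi,-v')\in D$, contrary to \eqref{closedrel}. This proves \eqref{avoid}. \cvd

\section{Existence of weak Pareto efficient solutions for VOP$(K,f)$}

Our first main result identifies the tests that can be used in Theorem \ref{old}.

\begin{theorem}\label{class}
Let $\A$ be a test, and consider the following assertions:
\begin{itemize}
\item[\rm(i)] $\A$ is $I$-valid.
\item[\rm(ii)] $\A$ is $I$-unavoidable.
\item[\rm(iii)] $\A$ has no $I$-escape path.
\item[\rm(iv)] $C_I$ is confining.
\end{itemize}
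If $\A$ is convex, then {\rm(i)}, {\rm(ii)} and {\rm(iii)} are equivalent. If $\A$ is value-free and there is $\lambda>0$ with $C_S(x)\subseteq\lambda C_I(x)$ for all $x$, then {\rm(i)}, {\rm(ii)} and {\rm(iv)} are equivalent.
\end{theorem}

\pf Proposition \ref{self} gives (ii)$\Rightarrow$(i). For convex tests, (iii)$\Rightarrow$(ii) is Proposition \ref{pathsuff}. The triple in Proposition \ref{pathnec} has $T^I_\A(x_0)=\emptyset$ and no solution, so (i)$\Rightarrow$(iii).

For value-free tests, (iv)$\Rightarrow$(ii) is Proposition \ref{potsuff}. Suppose that (iv) fails, and take $\varphi$ from Proposition \ref{potnec}. Let $K:=\R^n$ and $f:=(\lambda\varphi,\dots,\lambda\varphi)$, and choose $x_0$ with $\varphi(x_0)<1$. This triple is $I$-bounded.

Suppose that $x\in\Gamma_\A\cap K_{x_0}$, with corresponding pair $(u,\alpha)$. Then $a:=\sum_i\alpha_i>0$ and $u=-a\lambda v$ for some $v\in\partial\varphi(x)$. Since $\alpha/a\le\one_S$, condition \eqref{mono} gives $-\lambda v\in C_S(x)$. Hence $-v\in C_I(x)$, contrary to \eqref{avoid}. Thus $T^I_\A(x_0)=\emptyset$.

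A weak Pareto efficient solution $x$ would minimize $\varphi$, so that $\varphi(x)<1$ and $0\in\partial\varphi(x)$. As $0\in C_I(x)$, this also contradicts \eqref{avoid}. Therefore (i) fails. \cvd

\begin{remark}\rm
The assumption $C_S\subseteq\lambda C_I$ is used only for (i)$\Rightarrow$(iv). It holds automatically if $I=S$, and also if the test involves $\alpha$ only through $\sum_i\alpha_i$ or only through $\alpha_I$.
\end{remark}

For radial tests the characterization is explicit. The condition on $\omega$ below is the one known from scalar Palais--Smale theory \cite{Zhong,Suzuki}.

\begin{corollary}\label{rates}
Let $\omega:[0,\infty)\to(0,\infty)$ and $g:[0,\infty)\to[0,\infty)$ be continuous, with $g>0$ on $(0,\infty)$, and let $c=(c_i)_{i\in I}\in\R^{|I|}$. The convex test defined by
$$\langle u,x\rangle=\|u\|\|x\|,\qquad\omega(\|x\|)\,\|u\|\le g(\|y_I-c\|_1)\min_{i\in I}\alpha_i$$
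is $I$-valid, equivalently $I$-unavoidable, if and only if
\begin{equation}\label{integrals}
\int_0^\infty\frac{dr}{\omega(r)}=\infty\qquad\mbox{and}\qquad\int_0^1\frac{dr}{g(r)}<\infty.
\end{equation}
In particular, the test $\A^*_I$ of \eqref{star} is $I$-unavoidable.
\end{corollary}

\pf Assume \eqref{integrals}, and suppose that $(x,y)$ is an $I$-escape path. Put $\sigma:=\sum_{i\in I}(y_i-c_i)$ and $W(R):=\int_0^Rdr/\omega(r)$. The vector $y_I$ decreases strictly to a limit $y^*$. For large $t$ we have $x\neq0$ and $y_I\ne c$. Taking $\alpha=\one_I$ and the longest admissible $u$ in the definition of $P$, we get
$$\frac{d}{dt}W(\|x\|)<\frac{-\dot\sigma}{g(\|y_I-c\|_1)}.$$
If $y^*\ne c$, the denominator has a positive limit. If $y^*=c$, it equals $g(\sigma)$, and $\sigma$ decreases to $0$. In both cases the right-hand side is integrable near $t=\infty$. Hence $W(\|x\|)$ is bounded above, contrary to $\|x\|\to\infty$.

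Conversely, suppose that \eqref{integrals} fails. Then $2|I|\int_{R}^\infty dr/\omega\le\int_0^1dr/g$ in $[0,\infty]$ for some $R>0$. So the equation
$$\int_{\sigma(t)}^1\frac{dr}{g(r)}=2|I|\int_R^{R+t}\frac{dr}{\omega(r)}$$
defines a $C^1$ function $\sigma:[0,\infty)\to(0,1]$. Fix a unit vector $v$, put $c_i:=0$ for $i\notin I$, and let
$$x(t):=(R+t)v,\qquad y_i(t):=c_i+\sigma(t)/|I|\quad(i\in S).$$
Then $\dot y_i=-2g(\sigma)/\omega(\|x\|)$. Every nonzero pair $(u,\alpha)$ of the test therefore satisfies
$$\langle u,\dot x\rangle+\langle\alpha,\dot y\rangle\le-\frac{g(\sigma)}{\omega(\|x\|)}\sum_i\alpha_i<0.$$
This is an $I$-escape path. Theorem \ref{class} completes the proof. \cvd

\begin{remark}\rm
Let $(f,K,x_0)$ be $I$-bounded, let $\bar y$ be an unattained minimal point of $\overline{f_I(K_{x_0})}$, and let $0<\theta<1$. Apply Proposition \ref{self}(i) to the test above with $c=\bar y$ and $g(r)=r^\theta$. We find that $\bar y$ is approached along tangency points $x_k$ whose residuals are nonnegative multiples of $x_k$ and satisfy
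$$(1+\|x_k\|)\log(e+\|x_k\|)\,\|u_k\|\le\|f_I(x_k)-\bar y\|_1^{\theta}\,\min_{i\in I}\alpha^k_i.$$
The test is no longer valid if $\theta=1$, or if the logarithm is raised to a power greater than $1$.
\end{remark}

We turn to the existence theorem. For each $I$, fix an $I$-unavoidable test $\A_I$, for instance $\A_I^*$. Let $\widehat T_\infty$ be the set of $y\in[-\infty,\infty)^s$ such that $I(y):=\{i:y_i>-\infty\}$ is nonempty and
$$f(x_k)\to y\quad\mbox{for some }x_k\in\Gamma_{\A_{I(y)}}\mbox{ with }\|x_k\|\to\infty.$$
Put $\Sigma:=K_0\cup\widehat T_\infty$. This set involves no reference point.

\begin{theorem}\label{exist}
The following assertions are equivalent:
\begin{itemize}
\item[\rm(i)] $\SW\ne\emptyset$.
\item[\rm(ii)] There are $I$ and $x_0\in K$ such that $(f,K,x_0)$ is $I$-bounded and $T^I_{\A_I}(x_0)\subseteq K^I_0(x_0)$.
\item[\rm(iii)] There are $I$ and $x_0\in K$ such that $(f,K,x_0)$ is $I$-bounded and $T^I_{\A_I}(x_0)\subseteq K^I_0(x_0)+\R^{|I|}_+$.
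\item[\rm(iv)] The function $\max_if_i$ is bounded from below on $K$, and there is $\bar y\in K_0$ such that no $y\in\Sigma$ satisfies $y<\bar y$.
\end{itemize}
Moreover, whenever $\max_if_i$ is bounded from below on $K$,
\begin{equation}\label{formula}
\SW=\{x\in K:\ \mbox{no }y\in\Sigma\mbox{ satisfies }y<f(x)\}.
\end{equation}
\end{theorem}

\pf Assume (i). As observed in \cite[Proposition 3.1]{LLM}, some $f_i$ is constant on some section $K_{x_0}$. Indeed, otherwise we could start from a solution and strictly decrease $f_1,\dots,f_s$ in turn, without increasing any component. Such a point $x_0$ is a solution. For $I=\{i\}$, \eqref{fermat} gives
$$T^I_{\A_I}(x_0)\subseteq\{f_i(x_0)\}=K_0^I(x_0).$$
Thus (i)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(iii) is clear, and (iii)$\Rightarrow$(i) follows from Proposition \ref{self}(ii).

Next, let $\max_if_i$ be bounded from below on $K$. We claim that for each $x'\in K$ there is $y\in\Sigma$ with $y\le f(x')$.

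Let $Y$ be the closure of $f(K_{x'})$ in the compact space $\prod_i[-\infty,f_i(x')]$. Let $y$ minimize $\sum_ie^{y_i}$ on $Y$. Then $y$ is a minimal point of $Y$, and $I:=I(y)$ is nonempty by the lower bound. Take $\xi_k\in K_{x'}$ with $f(\xi_k)\to y$. By minimality,
$$f(x_k)\to y\quad\mbox{for every choice of }x_k\in K_{\xi_k}.$$
In particular, $f_I$ is bounded on $K_{\xi_k}$ for all large $k$. Otherwise we could choose $x_k\in K_{\xi_k}$ with $\min_{i\in I}f_i(x_k)\le-k$ for infinitely many $k$.

For large $k$ we may therefore take $x_k\in\Gamma_{\A_I}\cap K_{\xi_k}$. If $\|x_k\|\to\infty$, then $y\in\widehat T_\infty$. If not, a cluster point $\bar x\in K_{x'}$ satisfies $f(\bar x)=y$. It is Pareto efficient by minimality, so $y\in K_0$ by \eqref{fermat}. The claim is proved.

If $x\in K$ is not a solution, apply the claim to some $x'\in K$ with $f(x')<f(x)$. This gives $y\in\Sigma$ with $y<f(x)$. Conversely, every $y\in\Sigma$ is a limit of points of $f(K)$, so $y<f(x)$ implies $x\notin\SW$. This proves \eqref{formula}, and hence (iv)$\Rightarrow$(i).

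Finally, if $\bar x\in\SW$, then $\max_if_i\ge\min_if_i(\bar x)$ on $K$. By \eqref{fermat} and \eqref{formula}, (iv) holds with $\bar y=f(\bar x)$. \cvd

\begin{remark}\rm
Take $\A_I=\A^*_I$. By \eqref{smaller}, each of the three hypotheses of Theorem \ref{old} implies (ii) with the same $I$ and $x_0$. For $I=S$, Proposition \ref{self}(ii) improves the criterion for Pareto efficient solutions in \cite[Theorem 4.1]{KMPT} in the same way.
\end{remark}

The first example shows that (ii) can hold at reference points where all three inclusions of Theorem \ref{old} fail.

\begin{example}\rm
Let $n=s=1$, $K=\R$ and $f(x)=\sin^2\theta(x)$, where $\theta(x)=\sqrt{\log(1+x^2)}$. The function $f$ is real analytic, its critical values are $0$ and $1$, and
$$f'(x)=\frac{x\sin2\theta(x)}{(1+x^2)\,\theta(x)}\qquad(x\ne0).$$
Let $x_0$ be any point that is not a solution, so that $f(x_0)>0$. We have $xf'(x)\to0$ at infinity and $\Gamma(f,K)=\R$. Hence the three sets of Theorem \ref{old} all equal $[0,f(x_0)]$, which is not contained in $K^I_0(x_0)$.

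On the other hand, \eqref{star} forces $\sin2\theta(x_k)\to0$ whenever $x_k\in\Gamma_{\A_I^*}$ and $|x_k|\to\infty$. Therefore
$$T^I_{\A^*_I}(x_0)\subseteq\{0,1\}\cap[0,f(x_0)]=K^I_0(x_0).$$
\end{example}

The second example illustrates the criterion without a reference point.

\begin{example}\label{ex2}\rm
Let $K=\R^2$ and $f(t,z)=(t+t^2e^z,\,-t+t^2e^z)$. If $\alpha_1+\alpha_2=1$, then
$$\nabla\langle\alpha,f\rangle(t,z)=(\alpha_1-\alpha_2+2te^z,\ t^2e^z).$$
Hence $K_0=\{(0,0)\}$. Along a sequence in $\Gamma_{\A^*_I}$ tending to infinity, we have $f_1+f_2=2t^2e^z\to0$. So for the tests $\A_I^*$, the set $\Sigma$ lies in the line $y_1+y_2=0$. Thus (iv) holds, and by \eqref{formula} all points with $t=0$ are solutions.

Now let $x_0$ be any point that is not a solution. Then $c:=f(x_0)$ has $c_1+c_2>0$. Fix $t\in(-c_2,c_1)$ with $t\ne0$, and let $z\to-\infty$. Eventually $(t,z)\in K_{x_0}$ and $\nu(t,z)=t^2e^z$. Eventually also $(t,z)\in\Gamma(f,K)$, with $\mu=-t^2e^z/z$ and $\alpha_1-\alpha_2=-2te^z-\mu t$.

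So, for every $I$, the vector $(t,-t)_I$ belongs to all three sets of Theorem \ref{old} but not to $K^I_0(x_0)$. That theorem therefore applies only if the reference point is already a solution.
\end{example}

The last example shows that the direction in a tangency test cannot be tilted, however slightly.

\begin{example}\rm
Let $n=2$ and $s=1$, and let $R_\vartheta$ be the rotation by an angle $\vartheta\in(0,\pi)$. For any continuous function $m>0$, consider the convex test in which $u$ and $R_\vartheta x$ are linearly dependent and $\|u\|\le m(x)\alpha$. A nonzero solution of $\dot x=R_{\vartheta-\pi/2}\,x$ satisfies $\langle\dot x,R_\vartheta x\rangle=0$ and $\|x(t)\|=e^{t\sin\vartheta}\|x(0)\|$. Together with $y(t)=e^{-t}$, it forms an escape path. By Theorem \ref{class}, the test is not valid, however large $m$ is.
\end{example}

\section{Conclusion}

The Palais--Smale, weak Palais--Smale and tangency conditions of \cite{KMPT,LLM} belong to a much larger family of conditions that yield existence. We have identified the valid convex tests by escape paths, and the valid value-free tests by coercive potentials. This leads to a smaller set of values at infinity, to the exact range of decay rates, and to a description of $\SW$ that needs no reference point. Theorem \ref{exist} holds for all unavoidable tests. The characterization in Theorem \ref{class} leaves two cases open: tests that are neither convex nor value-free, and nonconvex value-free tests with $I\neq S$ for which $C_S$ is contained in no multiple of $C_I$.

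\end{document}
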